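# Full Newton Steps without a Barrier Parameter for Monotone Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Haddou, Migot and Omer solve monotone linear complementarity problems by applying Newton's method to $\varphi(zs)=\boldsymbol\mu$ while driving $\boldsymbol\mu$ to zero. We ask whether one can instead run the undamped Newton method on the fixed equation $\varphi(zs)=0$. For each dimension $n\ge3$ we construct a convex $\varphi$ such that, from any point of the central path, the iterates stay strictly feasible and the gap falls to $\epsilon$ times its initial value within $\frac{n+10}{4}\log\frac1\epsilon+2$ iterations. For other strictly feasible starting points, $n$ is replaced by a bound on the ratio of the gap to the smallest product $z_is_i$. Conversely, if the iterates must stay strictly feasible, every $\varphi$ with $\varphi(0)=0$ and a positive continuous derivative on $(0,\infty)$ needs $\Omega(n\log\frac1\epsilon)$ iterations in the worst case over central starting points. Among convex functions, the constant $1/4$ is asymptotically optimal.

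**Keywords** convex functions · Newton's method · interior-point methods · linear complementarity problems · lower complexity bounds

**Mathematics Subject Classification (2020)** 49M15 · 90C33 · 90C51

## 1 Introduction

This paper is about the role of the barrier parameter in full Newton step interior point methods (IPMs) for monotone linear complementarity problems (LCPs). Darvay [2] obtained new directions for IPMs by transforming the centering equation before linearizing it. Unified analyses now cover large classes of transformations [5,8], usually written $\varphi(zs/\mu)=\varphi(\mathbf e)$. Haddou, Migot and Omer [4] use the form $\varphi(zs)=\boldsymbol\mu$ instead, with $\varphi$ concave and $\varphi(0)=0$. From a suitably scaled central point, they need $\mathcal O(\sqrt n\log(n/\epsilon))$ iterations.

Unlike the usual form, their equation still makes sense at $\boldsymbol\mu=0$, where it is equivalent to complementarity. So can the function $\varphi$ replace the parameter altogether, and at what cost? The resulting algorithm is Newton's method on one fixed system, with no parameter update and no step length.

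The closest known methods are the primal-dual affine scaling algorithms. The choice $\varphi(t)=t^\sigma$ gives the fixed-step method of Monteiro, Adler and Resende [9], whose iteration bound is linear in $n$ and quadratic in the number of digits required. Potra [11] treats LCPs with adaptive steps and higher-order directions. Jansen, Roos and Terlaky [6] reach $\mathcal O(n\log(1/\epsilon))$ iterations with a right-hand side that is divided, at every iteration, by a norm involving all the products $z_is_i$. This common scalar is not available in our setting. In unconstrained optimization, transformations are also known to act as step lengths [13]. Lower bounds of order $n^{1/3}$ for long-step primal-dual methods [14], and of order close to $\sqrt n$ for following the central path [3], are known for linear programs.

Our main contribution is to determine the complexity of this method. A convex function that oscillates slightly around a power keeps the iterates strictly feasible and needs about $\frac n4\log\frac1\epsilon$ iterations from the central path. If strict feasibility is required, no $C^1$ function with positive derivative improves the order, and no convex one improves the asymptotic constant. Removing the parameter is therefore possible, but it costs a factor of order $\sqrt n$ compared with the path-following bound.

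Section 2 describes the method. Section 3 proves the upper bound and Section 4 the lower bounds.

### Notations

The all-ones vector is $\mathbf e$, the Euclidean norm is $\|\cdot\|$, and $\log$ is the natural logarithm. Products, quotients, inequalities and scalar functions of vectors are understood component-wise. Subscripts index components and superscripts index iterates.

## 2 Preliminaries and Problem Settings

Let $q\in\mathbb R^n$, and let $M\in\mathbb R^{n\times n}$ be monotone: $x^TMx\ge0$ for all $x$, with no symmetry assumed. We look for $z,s$ with

$$s=Mz+q,\qquad z,s\ge0,\qquad zs=0.\tag{LCP}$$

The strictly feasible set is $\mathcal F_+=\{(z,s)\mid s=Mz+q,\ z,s>0\}$. A point of $\mathcal F_+$ is *central* if $zs$ is a multiple of $\mathbf e$.

We call a continuous function $\varphi:\mathbb R_+\to\mathbb R_+$ *admissible* if

- (i) $\varphi(0)=0$;
- (ii) $\varphi\in C^1((0,\infty))$;
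- (iii) $\varphi'(t)>0$ for all $t>0$.

Setting $\boldsymbol\mu=0$ in the Newton system of [4] gives

$$M\Delta z=\Delta s,\qquad \varphi'(zs)(z\Delta s+s\Delta z)=-\varphi(zs).\tag{1}$$

This system has a unique solution at each point of $\mathcal F_+$, see [7].

> **Algorithm 1: Newton's method on $\varphi(zs)=0$**
>
> **Input:** $\epsilon>0$ and $(z,s)=(z^0,s^0)\in\mathcal F_+$.
>
> **while** $z^Ts>n\epsilon$: solve (1) and set $(z,s):=(z+\Delta z,\,s+\Delta s)$.

A run *fails* if an iterate leaves $\mathcal F_+$ or if the loop never ends. Let $K_\varphi(n,\epsilon)$ be the supremum of the number of iterations over all monotone LCPs of size $n$ and all starting points with $z^0s^0=\mu^0\mathbf e$, $0<\mu^0\le1$. A failed run counts as $+\infty$.

The concave functions of [4] cannot be used. They satisfy $\varphi(t)\ge t\varphi'(t)$, so for $M=0$ and $q=\mathbf e$ the first step gives $z-\varphi(z)/\varphi'(z)\le0$.

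## 3 Polynomial Complexity

The goal of this section is Theorem 3.1. Section 3.1 writes the Newton step as a scalar iteration with a one-sided error. Section 3.2 gives conditions under which these errors do not accumulate, and Section 3.3 constructs $\varphi$.

### 3.1 Error of the Newton Step

For an admissible $\varphi$, the Newton map of $\psi(v)=\varphi(v^2)$ is

$$R(v):=v-\frac{\varphi(v^2)}{2v\varphi'(v^2)}<v\qquad(v>0).$$

**Lemma 3.1** *Let $(z,s)\in\mathcal F_+$, let $(z^+,s^+)$ be the next iterate, and put $v=\sqrt{zs}$ and $d=\frac v2\left(\frac{\Delta z}z-\frac{\Delta s}s\right)$. Then*

$$z^+=z\,\frac{R(v)+d}{v},\qquad s^+=s\,\frac{R(v)-d}{v},\qquad z^+s^+=R(v)^2-d^2,\tag{2}$$

*and $\|d\|\le\|v-R(v)\|$. The step is strictly feasible if and only if $|d|<R(v)$.*

*Proof* The second equation of (1) reads $\Delta z/z+\Delta s/s=2(R(v)-v)/v$. This gives (2) and the last assertion. It also gives $\Delta z\Delta s=(v-R(v))^2-d^2$, and the components of this vector sum to $\Delta z^TM\Delta z\ge0$. □

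**Lemma 3.2** *If $\varphi$ is admissible and convex, then $R$ is nondecreasing.*

*Proof* The function $\psi$ is convex. For $0<v<v'$ we have $\psi(v')\le\psi(v)+\psi'(v')(v'-v)$ and $\psi'(v')\ge\psi'(v)>0$. Hence $\psi(v')/\psi'(v')\le\psi(v)/\psi'(v)+v'-v$. □

### 3.2 Feasibility of the Iterates

We trap each component of $v$ between two geometric sequences. The mechanism is the one known as mode locking for maps of the circle.

**Proposition 3.1** *Let $\varphi$ be admissible and convex, let $\lambda,h\in(0,1)$, and let $\rho>0$. Assume that*

- *(a) $R(\lambda v)=\lambda R(v)$ and $R(v)\ge(1-h)v$ for all $v>0$;*
- *(b) $R(\overline v)\le\lambda\overline v$ for some $\overline v>0$;*
- *(c) $R(\underline v)^2\ge(\lambda^2+\rho h^2\lambda^{-4})\,\underline v^2$ for some $\underline v>0$.*

*If $(z^0,s^0)\in\mathcal F_+$ and $(z^0)^Ts^0\le\rho\min_iz_i^0s_i^0$, then all Newton iterates lie in $\mathcal F_+$, and $\lambda^{k+1}v^0\le v^k\le\lambda^{k-1}v^0$.*

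*Proof* By (a), conditions (b) and (c) are preserved when $\overline v$ and $\underline v$ are multiplied by integer powers of $\lambda$. For each $i$ we can therefore choose $\overline v_i\in[v_i^0,v_i^0/\lambda)$ satisfying (b) and $\underline v_i\in(\lambda v_i^0,v_i^0]$ satisfying (c).

We show by induction that iterate $k$ is strictly feasible and that $\lambda^k\underline v_i\le v_i^k\le\lambda^k\overline v_i$. This holds for $k=0$. If it holds for $k$, Lemma 3.1 and (a) give

$$d_i^2\le h^2\lambda^{2k}\sum_j\overline v_j^{\,2}\le\rho h^2\lambda^{2k-2}(v_i^0)^2\le\rho h^2\lambda^{2k-4}\underline v_i^2 .$$

Since $R$ is positive and nondecreasing, (c) yields

$$R(v_i^k)^2-d_i^2\ge\lambda^{2k}\left(R(\underline v_i)^2-\rho h^2\lambda^{-4}\underline v_i^2\right)\ge\lambda^{2k+2}\underline v_i^2>0 .$$

So the step is strictly feasible and the lower bound is preserved. Finally, $v_i^{k+1}\le R(v_i^k)\le\lambda^kR(\overline v_i)\le\lambda^{k+1}\overline v_i$. □

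### 3.3 Choice of the Function and Complexity Analysis

**Theorem 3.1** *For every $\rho\ge3$ there is a convex admissible function $\varphi_\rho\in C^3([0,\infty))$ with the following property. Consider any monotone LCP and any $(z^0,s^0)\in\mathcal F_+$ with $n\epsilon<(z^0)^Ts^0\le\rho\min_iz_i^0s_i^0$. Then Algorithm 1 keeps its iterates in $\mathcal F_+$ and stops after at most*

$$1+\left\lceil\frac{\rho+10}{4}\,\log\frac{(z^0)^Ts^0}{n\epsilon}\right\rceil$$

*iterations. For central starting points and $n\ge3$, one can take $\rho=n$.*

*Proof* Put $\theta=2/(\rho+10)<1/6$, $\lambda=1-\theta$ and $\nu=1-2\theta<\lambda^2$. For $\tau\in(\lambda^2,1)$, define $h$ by $1-2h=\lambda^2\nu/\tau$. Then $h\downarrow\theta$ as $\tau\downarrow\lambda^2$. We have

$$\lambda^2(\nu-\lambda^4)>(1-2\theta)(2\theta-6\theta^2)>\theta(2-10\theta)=\rho\theta^2 .$$

We can thus fix $\tau$ so close to $\lambda^2$ that

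$$h<1/6\qquad\text{and}\qquad\nu\ge(\lambda^2+\rho h^2\lambda^{-4})\,\tau.\tag{3}$$

Let $N$ be a nondecreasing $C^\infty$ staircase on $(0,\infty)$, defined as follows. It rises from $\lambda^2\nu$ to $\nu$ on $[\lambda^2,\tau]$, with all derivatives zero at both ends. It equals $\nu$ on $[\tau,1]$, and it is extended by $N(\lambda^2t)=\lambda^2N(t)$. Then $(1-2h)t\le N(t)<t$ on $[\lambda^2,1]$, hence everywhere. Define

$$\varphi_\rho(t)=\exp\int_1^t\frac{dr}{r-N(r)} .$$

We have $\varphi_\rho/\varphi_\rho'=t-N>0$ and $\varphi_\rho''=\varphi_\rho N'/(t-N)^2\ge0$. The function $t\varphi_\rho'/\varphi_\rho$ is periodic in $\log t$ and is at least $1/(2h)>3$. So $\varphi_\rho(t)$ is the product of $t^\sigma$, for some $\sigma>3$, and a smooth periodic function of $\log t$. It therefore extends to a $C^3$ function with $\varphi_\rho(0)=0$.

Here $R(v)=\frac12\left(v+N(v^2)/v\right)$, so (a) holds. Condition (b) holds because $R(1)=\lambda$. The inequality between arithmetic and geometric means gives $R(\sqrt\tau)^2\ge N(\tau)=\nu$, so (c) follows from (3). Proposition 3.1 now gives $z^ks^k\le\lambda^{2k-2}z^0s^0$, and $\lambda^2\le\exp(-4/(\rho+10))$. □

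*Remark 1* The products $z^ks^k$ stay within a factor $\lambda^{\pm2}$ of $\lambda^{2k}z^0s^0$. In this sense, the geometric schedule for $\boldsymbol\mu$ is stored in the shape of $\varphi_\rho$. The theorem applies to every linear program through the self-dual embedding of [12], for which $z^0=s^0=\mathbf e$.

*Remark 2* An elementary function achieves the same order. For $\rho\ge3$, let $\sigma=3\rho$, $h=5/(27\rho)$, $\lambda=1-h$, $\omega=\pi/\log(1/\lambda)$ and

$$\varphi(t)=t^\sigma\exp\left(\frac{\sigma}{10\omega}\sin(\omega\log t)\right).$$

Then $f:=t\varphi'/\varphi=\sigma\left(1+\frac1{10}\cos(\omega\log t)\right)$. Since $\omega\le\pi/h$,

$$t^2\varphi''/\varphi=f^2-f+tf'\ge0.81\sigma^2-1.1\sigma-0.57\sigma^2>0 .$$

The ratio $R(v)/v=1-1/(2f(v^2))$ is invariant under $v\mapsto\lambda v$, and its range is $[\lambda,\lambda+2h/11]$. This gives (a) and (b). Condition (c) follows from $\lambda^5\ge1-5h>11\rho h/4$. So Theorem 3.1 holds for this function with $2.7\rho$ in place of $(\rho+10)/4$.

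## 4 Lower Complexity Bounds

This section proves that the order $n\log(1/\epsilon)$ is optimal among admissible functions (Theorem 4.1), and that the constant $1/4$ is optimal among the convex ones (Theorem 4.2). Sections 4.1 and 4.2 build LCPs in which many identical components force one component to oscillate. Section 4.3 bounds the cost of these oscillations, and Section 4.4 refines the argument for convex functions.

Throughout, $\varphi$ is admissible, $n\ge2$ and $\epsilon\le1/8$. We assume $K_\varphi(n,\epsilon)<\infty$, since otherwise there is nothing to prove.

For $M=I$, $q=0$ and $z^0=s^0=\mathbf e$, the iterates are $z^k=s^k=u_k\mathbf e$, where

$$u_0=1,\qquad u_{k+1}=R(u_k).$$

Let $L=\lfloor\frac12\log_2\frac1{2\epsilon}\rfloor\ge1$. For $0\le w<L$, we define *stage* $w$ as the set $\mathcal K_w=\{k\mid 2^{-w-1}<u_k\le2^{-w}\}$, and we put $n_w=|\mathcal K_w|$. Since $4^{-L}\ge2\epsilon$,

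$$\sum_{w<L}n_w\le K_\varphi(n,\epsilon).\tag{4}$$

### 4.1 A Family of Problems

Let $m\ge n/2$ and $J\ge1$ be integers with $m+J\le n$, and let $b_1,\dots,b_J$ be real thresholds. Put

$$p_0=\frac1{\sqrt m}\sum_{i=J+1}^{J+m}z_i,\qquad p_j=\frac{z_j+s_j}2,\qquad y_j=\frac{z_j-s_j}2\qquad(1\le j\le J),$$

and impose

$$s_i=z_i\quad(i>J),\qquad y_j=p_{j-1}-b_j\quad(1\le j\le J).\tag{5}$$

Since $s_j=z_j-2y_j$ and $p_j=z_j-y_j$, these equations recursively define an affine map $s=Mz+q$. It is monotone, because

$$\Delta z^T\Delta s=\sum_{i>J}\Delta z_i^2+\sum_{j=1}^J(\Delta p_j^2-\Delta p_{j-1}^2)=\sum_{i>J}\Delta z_i^2-\Delta p_0^2+\Delta p_J^2\ge0 .$$

Up to signs, the leading $J\times J$ block of $M$ is Murty's matrix [10]. Steering a few variables by many repeated constraints is an idea of [3].

On $\mathcal F_+$ we have $p_j=\sqrt{y_j^2+v_j^2}$ for $1\le j\le J$. Conversely, this formula and (5) produce a central point with $v=u\mathbf e$ for every $u>0$. We start Algorithm 1 at such a point with $u=u_{k_0}$, and we number the iterates from $k_0$ on. We write

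$$X_k=\sqrt m\,u_k,\qquad\xi_k=X_k-X_{k+1},\qquad g_j=v_j-R(v_j).$$

**Lemma 4.1** *Let $k\ge k_0$ and $u_k>2^{-L}$. Then step $k$ is performed and is strictly feasible. It satisfies $p_0^k=X_k$, $\Delta p_0=-\xi_k$ and, for $1\le j\le J$,*

$$\Delta p_j=\frac{y_j}{p_j}\Delta p_{j-1}-\frac{v_j}{p_j}g_j,\qquad d_j=\frac{v_j}{p_j}\Delta p_{j-1}+\frac{y_j}{p_j}g_j,\qquad0<g_j^k\le v_j^k-v_j^{k+1}.\tag{6}$$

*If $\varphi$ is convex, then $v_j^k\le u_k$. Moreover,*

$$\xi_k\le\sqrt{n-1}\,(u_k-u_{k+1})<u_{k+1}.\tag{7}$$

*Proof* The components $i>J$ are decoupled from the others and equal $u_k$. The gap is thus at least $mu_k^2>n\epsilon$, so the step is performed. It is strictly feasible because $K_\varphi(n,\epsilon)<\infty$.

By (2), $v_j\Delta y_j=p_jd_j-y_jg_j$ and $v_j\Delta p_j=y_jd_j-p_jg_j$. Together with $\Delta y_j=\Delta p_{j-1}$ and $v_j^{k+1}\le R(v_j^k)$, this gives (6). For convex $\varphi$, the bound $v_j^k\le u_k$ follows by induction from Lemma 3.2.

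For (7), consider the instance with $J=1$, $m=n-1$, $k_0=k$ and $b_1=X_k$. There $y_1=0$, so $|d_1|=\sqrt{n-1}\,(u_k-u_{k+1})$. Strict feasibility requires $|d_1|<R(u_k)=u_{k+1}$. □

In particular $u_{k+1}>u_k/2$, so no stage is empty.

### 4.2 Choice of the Thresholds

From now on $m=n-\lceil n^{1/3}\rceil$. Fix stages $w_0\le w_1<L$, a shift $\beta\ge0$, and constants $C_w\ge C_*:=104$ for $w_0\le w\le w_1$. Choose integers $I_w\ge1$, equal for equal values of $C_w$, such that

$$B_w:=\frac{\sqrt m\,2^{-w}}{4(2^{I_w}-1)}\in[C_w2^{-w},\,3C_w2^{-w}],$$

and set $J=1+\sum_wI_w$. The constants $C_w$ and the number of stages used will be bounded independently of $n$. For large $n$ these choices are therefore possible, with $J=\mathcal O(\log n)$, $m+J\le n$ and $4JC_w\le\sqrt m$.

The *nodes* of stage $w$ are the multiples of $2B_w$ in $\Omega_w=[\sqrt m\,2^{-w-1},\sqrt m\,2^{-w}]$. There are $2^{I_w}$ of them, including both endpoints. We make $y_J$ change sign near each node by repeated folding with absolute values, as in [1].

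**Lemma 4.2** *There are thresholds $b_1,\dots,b_J$ with the following property. Let $\zeta$ be a node of a stage $w\in[w_0,w_1]$, let $U=2^{-w}$, and let $C$ be the least of the $C_{w'}$ with $w'\le w+1$. Then there is a sign $\varsigma$ such that every point of $\mathcal F_+$ with $\max_{j<J}v_j\le U$ and $|p_0-\beta-\zeta|\le4U$ satisfies*

$$|y_J-\varsigma(p_0-\beta-\zeta)|\le\frac{13U}C,\qquad\prod_{j<J}\frac{|y_j|}{p_j}\ge1-\frac{52}C .$$

*Proof* A *block* with parameters $(I,B)$ maps an input $x$ to the output $F_{I+1}$, where

$$F_1=x-(2^I-1)B,\qquad F_{i+1}=|F_i|-2^{I-i}B\quad(1\le i\le I).$$

Let $\Lambda=2(2^I-1)B$. We need two facts about blocks.

First, suppose that $x$ is a multiple of $2B$ in $[0,\Lambda]$. By induction, each $F_i$ with $i\le I$ is an odd multiple of $B$ with $|F_i|\le(2^{I-i+1}-1)B$. So the output is $0$. We claim that

$$\sum_{i\le I}\frac1{|F_i|}\le\frac3B.\tag{8}$$

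For $i<i'\le I$, the value $F_{i'}$ is a 1-Lipschitz function of $F_i$, and it has modulus $2^{I-i'+1}B$ when $F_i=0$. Hence $\max(|F_i|,|F_{i'}|)\ge2^{I-i'}B$. For $i'=2,\dots,I$, compare $|F_{i'}|$ with the minimum of the preceding moduli and discard the larger of the two. The discarded number is at least $2^{I-i'}B$, and the one left at the end is at least $B$. This proves (8).

Second, suppose that $x\ge\Lambda$. Then $F_i=x-\Lambda+(2^{I-i+1}-1)B$ for all $i$. So the output is $x-\Lambda$, inequality (8) still holds, and every $F_i$ is at least $x-\Lambda$.

Now compose the blocks $(I_{w'},B_{w'})$ in the order $w'=w_1,w_1-1,\dots,w_0$, with first input $X-\beta-\sqrt m\,2^{-w_1-1}$. After consecutive translations are merged, the composition has the form

$$Y_1(X)=X-b_1,\qquad Y_{j+1}(X)=|Y_j(X)|-b_{j+1}.$$

Here $Y_J$ is the last output, and $Y_1,\dots,Y_{J-1}$ are the values $F_1,\dots,F_I$ of the successive blocks. This defines the thresholds.

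Take $X=\beta+\zeta$. Block $w'$ has $\Lambda=\sqrt m\,2^{-w'-1}$, so each block $w'>w$ has output $\zeta-\sqrt m\,2^{-w'}$. Block $w$ and all blocks after it have output $0$, so $Y_J(\beta+\zeta)=0$. In the blocks $w'\ge w+2$, all values are at least $\sqrt m\,U/4$. Applying (8) to the other blocks, we get

$$\sum_{j<J}\frac1{|Y_j(\beta+\zeta)|}\le\sum_{w'\le w+1}\frac{3\cdot2^{w'}}C+\frac{4J}{\sqrt m\,U}\le\frac{13}{CU}.$$

In particular $|Y_j(\beta+\zeta)|\ge8U$ for $j<J$. The functions $Y_j$ are 1-Lipschitz. On the interval $|X-\beta-\zeta|\le4U$, those with $j<J$ therefore keep their sign and at least half of their modulus. On this interval,

$$Y_J(X)=\varsigma(X-\beta-\zeta),\qquad\sum_{j<J}\frac1{|Y_j(X)|}\le\frac{26}{CU}.$$

Finally, compare $Y_j=Y_j(p_0)$ with the actual values, which satisfy $y_1=Y_1$ and $y_{j+1}=\sqrt{y_j^2+v_j^2}-b_{j+1}$. We have

$$|y_{j+1}-Y_{j+1}|\le|y_j-Y_j|+\frac{U^2}{2|Y_j|}.$$

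So $|y_j-Y_j|\le13U/C$ for all $j\le J$, which proves the first assertion. For $j<J$ it also gives $|y_j|\ge|Y_j|/2$, hence $|y_j|/p_j\ge1-v_j/|y_j|\ge1-2U/|Y_j|$. Multiplying these inequalities proves the second assertion. □

### 4.3 Cost of the Oscillations

Let $c_0=(13C_*)^{-2}$. We use the thresholds of Lemma 4.2.

**Lemma 4.3** *Let $w\in[w_0,w_1]$, $U=2^{-w}$ and $k_1=\min\mathcal K_w\ge k_0$. Assume that $C_w=C_*$, that $\beta\le n^{1/3}U$, and that $v_j^{k_1}\le U$ for all $j\le J$. If $n$ is large, then*

$$n_w\ge c_0\,n\left(1+\log\frac U{v_J^{k_1}}\right).$$

*Proof* Put $r_k=\frac12\log(z_J^k/s_J^k)$ and $D_k=1+\log(U/v_J^k)$, so that $y_J^k=v_J^k\sinh r_k$. By (2), $\tanh(r_{k+1}-r_k)=d_J^k/R(v_J^k)$, and so $v_J^{k+1}\cosh(r_{k+1}-r_k)=R(v_J^k)<v_J^k$. Thus

$$D_{k+1}-D_k>\log\cosh(r_{k+1}-r_k).\tag{9}$$

Stage $w$ has $2^{I_w}\ge\sqrt m/(12C_*)$ nodes. For all but $\mathcal O(n^{1/3})$ of them, the interval $\beta+\zeta+[-4U,4U]$ lies in the interior of $\Omega_w$. For large $n$ this leaves $P\ge\sqrt{c_0n}$ intervals, and they are disjoint.

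Fix one of them. By (7), there are $k<k'$ in $\mathcal K_w$ with

$$X_k-\beta-\zeta\in[3U,4U],\qquad X_{k'}-\beta-\zeta\in[-4U,-3U].$$

The $v_j$ decrease along the run, so Lemma 4.2 applies. It shows that $y_J^k$ and $y_J^{k'}$ have opposite signs and moduli at least $2U$. Since $|r|\ge\log(2|y_J|/v_J)$, we get $|r_{k'}-r_k|\ge D_k+D_{k'}$.

For $t\ge0$ we have $\log\cosh t\ge t^2/(2+t)$. Indeed, both sides vanish at $0$, and the inequality between their derivatives is equivalent to $(2+t)^2\le2e^{2t}+2$. Let $T=k'-k$. By (9) and Jensen's inequality,

$$D_{k'}-D_k\ge T\log\cosh\frac{D_k+D_{k'}}T\ge\frac{(D_k+D_{k'})^2}{2T+D_k+D_{k'}} .$$

Rearranging gives $T(D_{k'}-D_k)\ge D_k(D_k+D_{k'})\ge D_kD_{k'}$, that is,

$$\frac1T\le\frac1{D_k}-\frac1{D_{k'}} .$$

The sequence $D_k$ is positive and increasing, so summing over the $P$ intervals gives $\sum1/T\le1/D_{k_1}$. By the Cauchy–Schwarz inequality, $n_w\ge\sum T\ge P^2D_{k_1}$. □

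**Theorem 4.1** *There are absolute constants $c>0$ and $n_*$ such that, for every admissible $\varphi$, every $n\ge n_*$ and every $\epsilon\le1/8$,*

$$K_\varphi(n,\epsilon)\ge c\,n\log\frac1\epsilon .$$

*Proof* Given $w<L$, apply Lemma 4.3 with $w_0=w_1=w$, $C_w=C_*$, $\beta=0$ and $k_0=\min\mathcal K_w$. This gives

$$n_w\ge c_0n\qquad(0\le w<L).\tag{10}$$

The result follows from (4) and $L\ge\frac16\log_2\frac1\epsilon$. □

### 4.4 The Optimal Constant for Convex Functions

When $\varphi$ is convex, a component that gets ahead of the sequence $(u_k)$ keeps its lead. We show that steps of relative size above $2/n$ repeatedly increase the lead of component $J$, whereas Lemma 4.3 bounds this lead.

**Theorem 4.2** *For every $\eta>0$ there are $n_\eta$ and $\epsilon_\eta>0$ such that, for all $n\ge n_\eta$, all $\epsilon\le\epsilon_\eta$ and every convex admissible $\varphi$,*

$$K_\varphi(n,\epsilon)\ge(1-\eta)\,\frac n4\log\frac1\epsilon .$$

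*Consequently, with the infimum taken over convex admissible functions,*

$$\lim_{n\to\infty,\ \epsilon\to0}\ \inf_\varphi\frac{K_\varphi(n,\epsilon)}{n\log(1/\epsilon)}=\frac14 .$$

*Proof* The limit follows from the inequality and Theorem 3.1. It suffices to prove the inequality with $1-3\eta$ in place of $1-\eta$, for $\eta<1/4$. Suppose that it fails, and let $\bar n=\frac n2\log2$. For small $\epsilon$, inequality (4) then gives

$$\sum_{w<L}n_w\le(1-2\eta)\,\bar nL.\tag{11}$$

We first fix constants that depend only on $\eta$. Choose $\delta\in(0,1/5)$ such that $\gamma:=(1-5\delta)^2>1/(1+\eta)$, and put

$$A=\lceil2/c_0\rceil,\qquad\kappa=2^{-2-A/c_0},\qquad C=\frac{13}{\delta\kappa},$$

$$Q=\frac{3C}{\delta\kappa},\qquad\bar a=\frac{20Q}{\eta^2},\qquad c_1=\frac{\eta^2}{8\bar a}.$$

Let $\alpha_0=1+\eta$ and $\alpha_{i+1}=\gamma\alpha_i^2$. Since $\gamma\alpha_i=(\gamma\alpha_0)^{2^i}$ grows doubly exponentially, we can choose an integer $t$, and then an integer $W$, such that

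$$\frac1{\alpha_t}\le\frac{c_1}{2Q^t},\qquad W>\max\left\{\frac{12AQ^t}{c_1},\ \frac{4(2A+1)}{\eta^2}\right\}.\tag{12}$$

We take $\epsilon$ so small that $\eta L\ge W+2A+1$. Below, $o(\cdot)$ refers to $n\to\infty$ with $\eta$ fixed, uniformly in $\varphi$, $\epsilon$ and $\beta$.

*Step 1: choice of the instances.* Let $w^*$ minimize $S(w)=\sum_{w'<w}(n_{w'}-(1-\eta)\bar n)$ over $0\le w\le L$. By (11), $-\bar nw^*\le S(w^*)\le-\eta\bar nL$, so $w^*\ge\eta L$. Minimality also gives

$$\sum_{w^*-l\le w<w^*}n_w\le(1-\eta)\,\bar n\,l\qquad(0\le l\le w^*).\tag{13}$$

In particular, the $2A+1$ stages preceding $w^*$ contain fewer than $An$ indices in total. So some stage $w_1\in[w^*-2A,\,w^*-A-1]$ has $n_{w_1}<n$. Put

$$w_0=w^*-2A-1-W,\qquad\mathcal K=\bigcup_{w_0\le w<w_0+W}\mathcal K_w .$$

Let $k_0=\min\mathcal K_{w_0}$ and $k_1=\min\mathcal K_{w_1}$, and let $k^*$ be the first index with $u_{k^*}\le2^{-w^*}$. Fewer than $An$ indices of $[k_0,k^*)$ lie outside $\mathcal K$.

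We use the instances of Section 4.2 with $C_w=C$ for $w<w_1$ and $C_{w_1}=C_*$. There is one instance for each $\beta\in[0,2B_{w_0}]$, and each is started at index $k_0$. The stages that form $\mathcal K$ satisfy $w+1<w_1$, so Lemma 4.2 holds for them with the constant $C$.

*Step 2: the lead of component $J$ is bounded.* Fix $\beta$. By Lemma 4.1, $v_j^k\le u_k$, so Lemma 4.3 applies to stage $w_1$ for large $n$. If $v_J^{k_1}\le u_{k^*}$, it would give $n_{w_1}\ge c_0nA\log2>n$. Hence $v_J^{k_1}>u_{k^*}$.

For $k_0\le k\le k_1$ we can therefore define $\ell(k)\in[k,k^*)$ by

$$u_{\ell(k)+1}<v_J^k\le u_{\ell(k)} .$$

Since $R$ is nondecreasing, $\ell(k+1)\ge\ell(k)+1$. Call $k$ a *skip* if this inequality is strict. We have $\ell(k_0)=k_0$ and $\ell(k_1)-k_1<k^*-k_1<An$. So there are fewer than $An$ skips, and $\ell(k)-k<An$ throughout.

For $k\in\mathcal K$ we have $\ell(k)+1<k^*$. By (10), at most $A/c_0$ complete stages lie between $k$ and $\ell(k)+1$. Therefore

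$$v_J^k>\kappa\,2^{-w}\qquad(k\in\mathcal K_w\subset\mathcal K).\tag{14}$$

*Step 3: for some $\beta$, many steps have an almost maximal error.* For $k<k^*$ let $h_k=(u_k-u_{k+1})/u_k$ and $a_k=nh_k/2$. Define

$$E(a)=\{k\in\mathcal K\mid a_k\ge a\},\qquad H(E)=\sum_{k\in E}h_k .$$

These do not depend on $\beta$. Let $\mathcal C_\beta$ be the set of $k\in\mathcal K$ such that, in instance $\beta$,

$$(d_J^k)^2\ge\gamma\,n\,h_k^2u_k^2 .\tag{15}$$

We claim that, for every $a\ge1$,

$$\max_\beta H(E(a)\cap\mathcal C_\beta)\ge\frac{H(E(a))}Q-o(1),\qquad\max_\beta|E(a)\cap\mathcal C_\beta|\ge\frac{|E(a)|}Q-o(n).\tag{16}$$

Let $k\in\mathcal K_w\subset\mathcal K$ and $U=2^{-w}$. Call $k$ *aligned* if $X_k-\beta$ is within $\delta\kappa U$ of a node of stage $w$. In that case Lemma 4.2 and (14) give $|y_J|\le2\delta\kappa U\le2\delta v_J$, so $v_J/p_J\ge1-2\delta$. Lemma 4.2 also gives $\prod_{j<J}|y_j|/p_j\ge1-\delta$. Expanding the recursion (6), we obtain

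$$|d_J^k|\ge(1-3\delta)\,\xi_k-\sum_{j\le J}g_j^k .$$

Recall that $\xi_k=\sqrt m\,h_ku_k$ and $m/n\to1$. For large $n$, an aligned index thus belongs to $\mathcal C_\beta$ unless $\sum_jg_j^k>\delta\xi_k$.

Two kinds of indices of $\mathcal K_w$ are negligible.

- Those with $\sum_jg_j^k>\delta\xi_k$. By (6), $\sum_{k\in\mathcal K_w}g_j^k\le U$, so their $\xi_k$ sum to at most $JU/\delta$.
- Those with $X_k<\sqrt m\,U/2+2B_{w_0}$. By (7), their $\xi_k$ sum to at most $2B_{w_0}+U=\mathcal O(U)$.

Since $h_k\le2\xi_k/(\sqrt m\,U)$, these indices contribute $o(1)$ to $H$. Only $o(n)$ of them lie in $E(a)$, because $h_k\ge2/n$ there.

Now draw $\beta$ uniformly from $[0,2B_{w_0}]$. If $k$ is not of the second kind, then $X_k-\beta\in\Omega_w$. As $B_{w_0}/B_w$ is an integer, $k$ is aligned with probability $\delta\kappa U/B_w\ge1/Q$. Taking expectations proves (16).

*Step 4: the set $E(\alpha_0)$ is large.* By (2), $(d_J^k)^2\le(v_J^k)^2-(v_J^{k+1})^2$. These terms sum to at most $4^{-w}$ over stage $w$, where $u_k^2>4^{-w-1}$. So (15) gives $\sum_{k\in\mathcal C_\beta}a_kh_k\le2W/\gamma\le4W$. By (16), for large $n$,

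$$H(E(\bar a))\le\frac{4QW}{\bar a}+o(1)\le\frac{\eta^2W}4 .$$

By (7), all the $h_k$ are $o(1)$. Summing $-\log(1-h_k)$ over $\mathcal K$ then gives $H(\mathcal K)=W\log2+o(1)$. By (13), the indices with $a_k<\alpha_0$ contribute at most $(1-\eta^2)(W+2A+1)\log2$ to $H(\mathcal K)$. With (12), we get

$$H(E(\alpha_0))\ge(\eta^2W-2A-1)\log2-o(1)\ge\frac{\eta^2W}2 .$$

Each index outside $E(\bar a)$ has $h_k<2\bar a/n$, and each index of $E(a)$ has $h_k\ge2a/n$. Consequently

$$|E(\alpha_0)|\ge c_1nW,\qquad|E(a)|\le\frac{nW}a\quad(a>0).\tag{17}$$

*Step 5: a large error causes a skip or reveals a longer step.* Suppose that $k\in\mathcal C_\beta$ is not a skip, and let $l=\ell(k)$. Then

$$u_{l+2}^2<(v_J^{k+1})^2=R(v_J^k)^2-(d_J^k)^2\le u_{l+1}^2-(d_J^k)^2 .$$

With (15), this gives $\gamma nh_k^2u_k^2<u_{l+1}^2-u_{l+2}^2\le2h_{l+1}u_k^2$, that is,

$$a_{\ell(k)+1}>\gamma a_k^2 .$$

The map $k\mapsto\ell(k)+1$ is injective from $\mathcal K$ into $[k_0,k^*)$. There are fewer than $An$ skips, and fewer than $An$ images lie outside $\mathcal K$. Taking the best $\beta$ in (16), we obtain for large $n$

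$$|E(\gamma a^2)|\ge\frac{|E(a)|}Q-3An\qquad(a\ge1).$$

We apply this to $\alpha_0,\dots,\alpha_{t-1}$ and use (17) and $Q\ge2$:

$$\frac{nW}{\alpha_t}\ge|E(\alpha_t)|\ge\frac{c_1nW}{Q^t}-6An .$$

This contradicts (12). □

## 5 Conclusions

The barrier parameter in the equation $\varphi(zs)=\boldsymbol\mu$ of [4] can be removed if the concave transformation is replaced by a suitable convex one, chosen from the dimension or from the centrality of the starting point. For central starting points and strictly feasible iterates, the best worst-case complexity of the resulting Newton method is of order $n\log(1/\epsilon)$ over admissible functions. Over the convex ones it is $(\frac14+o(1))\,n\log(1/\epsilon)$.

Two questions remain open. The proof of Theorem 4.2 relies on the monotonicity of $R$, and we do not know whether a nonconvex function can improve the constant $1/4$. Also, our hard instances are neither symmetric nor skew-symmetric, so the lower bounds are not established for linear or convex quadratic programming.
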